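\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cL{\mathcal{L}}
\def\cP{\mathcal{P}}
\def\e{\varepsilon}
\def\1{\mathbf{1}}
\def\tr{\operatorname{tr}}

\title{\bf On the Dimension of BSDE Reformulations\\ of Law Invariant Time Inconsistent Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karnam, Ma and Zhang treat a time inconsistent problem by writing its payoff as a function of the initial value of a controlled backward SDE. Their methods need a finite dimensional BSDE, while their BSDE for probability distortion is infinite dimensional. We study what a BSDE of dimension $m$ can achieve when the payoff is a continuous function $J$ of the law of an outcome in a compact metric space. We allow Lipschitz generators, auxiliary controls, a compact set of parameters, and an auxiliary forward SDE with bounded Lipschitz coefficients. The optimal error, uniformly over all outcomes, is then exactly one half of a geometric width of $J$. A change of measure gives two further lower bounds. One applies to systems designed for a single control problem. The other applies, in weak formulation and with sufficiently many Brownian motions, to nonrandom generators with no growth or regularity condition at all.

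For a distortion function $w$, the optimal error in the Lipschitz class vanishes if and only if $w$ consists of at most $m$ convex pieces. For the Tversky--Kahneman distortion it has exact order $m^{-2}$. The order is the same for arbitrary generators, in the above sense, with at least $2m+2$ Brownian motions. It is also the same for Lipschitz systems designed for finite horizon optimal stopping, with a bounded smooth utility of positive slope.
\end{abstract}

\noindent{\it 2020 AMS Mathematics subject classification:} 93E20, 60H10, 49L20, 41A46, 91B06

\section{Introduction}

This paper asks how many components a backward SDE must have in order to represent a time inconsistent optimization problem of the form
\begin{equation}\label{V0}
V_0:=\sup_{\alpha\in\cA}J\big(\cL(X^\alpha)\big).
\end{equation}
Here the outcome $X^\alpha$ takes values in a compact metric space $E$, its law is $\cL(X^\alpha)$, and the criterion $J$ is weakly continuous.

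\medskip
\noindent{\bf I. The question.} When $J$ is nonlinear, \eqref{V0} generally has no dynamic programming principle. Karnam, Ma \& Zhang \cite{KMZ} observed that in many examples the payoff of each control can be written as $\varphi(Y_0)$, where $Y$ solves a multidimensional controlled BSDE. The set of reachable values of $Y$ then obeys a dynamic programming principle. This observation underlies their three approaches, as well as the set valued HJB equations of \.I\c{s}eri \& Zhang \cite{IZ}. Each component of $Y$ becomes a state variable, so the dimension of $Y$ is the price of the method.

For the mean-variance problem two components suffice. Consider instead the distorted expectation
\begin{equation}\label{Jw}
J_w(\mu):=\int_0^1 w\big(\mu((x,1])\big)\,dx ,\qquad E=[0,1],
\end{equation}
which is the criterion of the stopping problem of Xu \& Zhou \cite{XZ}. In \cite[\S2.4]{KMZ} it is represented with one component for every $x$, and the infinite dimensional case is left open.

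It is not evident that infinitely many components are needed. A nonlinear generator, or an extra optimization, might replace most of them. For example, if $w$ is convex, then $J_w$ is a supremum of ordinary expectations, so one component and a parameter suffice. We therefore allow nonlinear generators, auxiliary controls and parameters, and we count only the dimension $m$ of $Y$. A reformulation is asked to reproduce the payoff of every control up to a uniform error. Reproducing only the number $V_0$ would be an empty requirement.

\medskip
\noindent{\bf II. The main results.} For a probability measure $\mu$ and a continuous $a:E\to\R^m$, write $\mu(a):=\int a\,d\mu$, and define
\begin{equation}\label{width}
\Delta_m(J):=\sup_{\mu}\ \inf_{a\in C(E;\R^m)}\ \max\big\{J(\mu)-J(\nu):\ \nu(a)=\mu(a)\big\}.
\end{equation}
This width measures how far $J$ can drop while $m$ well chosen expectations stay fixed.

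\smallskip
\noindent{\it (a) An exact formula} (Theorem \ref{thm-exact}). Consider Lipschitz forward-backward systems satisfying Assumption \ref{assum}. The optimal error with which they reproduce $J$ on all outcomes is
\[
\cE_m(J)=\tfrac12\,\Delta_m(J).
\]
No convexity or smoothness of $J$ is needed. The infimum is approached by systems with zero generator and no auxiliary control.

\smallskip
\noindent{\it (b) Lower bounds for two other kinds of reformulation.} Suppose that $J$ is strongly concave at the center of an $n$-dimensional cube of laws, with $n>m+1$. Theorem \ref{thm-given} bounds from below the error of any Lipschitz system designed for one given problem, provided that the problem can attain the cube. Theorem \ref{thm-scheme} gives the same bound for nonrandom generators that may be quadratic, discontinuous or path dependent. That theorem concerns systems that evaluate all outcomes, in weak formulation, with $d\ge n$ Brownian motions. Some condition on $d$ is necessary (Remark \ref{rem-d}).

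\smallskip
\noindent{\it (c) Probability distortion} (Theorems \ref{thm-w} and \ref{thm-rate}). For every continuous distortion function, $\cE_m(J_w)=0$ if and only if $w$ consists of at most $m$ convex pieces. Suppose that $w$ is $C^2$ on $(0,1)$, is not convex, and satisfies the endpoint bound \eqref{wreg}. This covers the inverse S-shaped function of Tversky \& Kahneman \cite{TK}. Then the optimal error has exact order $m^{-2}$ in each of three settings:
\begin{itemize}
\item Lipschitz systems that evaluate all outcomes;
\item arbitrary generators as in (b), when $d\ge 2m+2$;
\item Lipschitz systems designed for the stopping problem of \cite[\S2.4]{KMZ}, on a finite horizon, with a bounded continuous utility that is $C^1$ with positive slope near the origin.
\end{itemize}
In these settings the infinite dimension found in \cite{KMZ} cannot be avoided, and an explicit linear BSDE is a finite dimensional substitute of optimal order.

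\medskip
\noindent{\bf III. Ideas and earlier work.} Result (a) comes from choosing a control at random just after time $0$. A Lipschitz generator has no time to react, so $Y_0$ is asymptotically a plain average. Result (b) comes from the fact that a drift $\beta$ with $Z\beta=0$ changes the law of the outcome but leaves the BSDE unchanged. The difficulty is that $Z$ is adapted, so it can respond to the drift and block it. We draw the direction of the drift from a Gaussian law and show that it cannot be learned quickly enough.

For scalar evaluations, the conflict between law invariance and time consistency goes back to Kupper \& Schachermayer \cite{KS}; see \cite{BPS,BDMS} for recent developments. Rowland et al.\ \cite{Row} classify the finite families of expectations that are closed under the Bellman recursion, and Marthe, Garivier \& Vernade \cite{MGV} classify the criteria that this recursion optimizes. Xu \cite{Xu} computes the memory dimension of time weighted criteria. On the constructive side, auxiliary parameters and auxiliary densities are standard for risk measures \cite{RU,PP,BG}, and \S\ref{sect-affine} uses both. As far as we know, these works give no lower bound on the dimension of a controlled BSDE with auxiliary optimization.

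Several ingredients have precedents elsewhere. The closest analogue of (a) is in statistics. Finocchiaro, Frongillo \& Waggoner \cite{FFW} use the affine sets in \eqref{width} to bound the dimension of convex surrogate losses; see also \cite{FK}. The quantity $\Delta_m$ is a one-sided local version of the Gelfand width, and the extreme point argument in \S\ref{sect-dist} is classical in that theory \cite{Pinkus}. Lemma \ref{lem-mix} is related to the convexity of set values noted in \cite{IZ}. The comparison of $m$ with the number of noises is familiar from dynamic spanning \cite{DH}. The hidden Gaussian drift is in the spirit of Kyle's insider \cite{Kyle} and of stochastic localization \cite{Eldan,Klartag}.

\medskip
We set up the framework in \S\ref{sect-prelim}. Results (a), (b) and (c) are proved in \S\ref{sect-exact}, \S\ref{sect-measure} and \S\ref{sect-dist}.

\section{Preliminaries and Examples}\label{sect-prelim}

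Let $B$ be a $d$-dimensional Brownian motion on $[0,T]$, defined on the canonical space $(\Omega,\cF,\P)$, with augmented filtration $(\cF_t)$. Let $E$ be a compact metric space. The set $\cP$ of its Borel probability measures is compact under the Wasserstein distance $W_1$. A {\it criterion} is a continuous function $J:\cP\to\R$, and $\rho_J$ denotes its modulus of continuity.

\subsection{Problems and their BSDE models}

\begin{defn}\label{defn-problem}
A problem consists of a set $\cA$ of progressively measurable processes with values in some measurable space, together with outcomes $X^\alpha(\omega)=\Theta(\omega,\alpha_T(\omega))\in E$, where $\Theta$ is jointly measurable. We require stability under pasting: if $\alpha^1,\dots,\alpha^N\in\cA$ coincide on $[0,\delta]$ and $A_1,\dots,A_N\in\cF_\delta$ partition $\Omega$, then $\sum_i\1_{A_i}\alpha^i\in\cA$.
\end{defn}

The value $\alpha_t$ may contain the whole history of a control and of its state process. Two problems will play a special role.
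\begin{itemize}
\item In the {\it universal problem}, $\alpha_t$ is a fixed point of $E$ for $t<T$, and $X^\alpha=\alpha_T$ is an arbitrary $\cF_T$-measurable outcome.
\item In the {\it stopping problem}, $\alpha_t=\tau\wedge t$ for a stopping time $\tau\le T$, and $X^\alpha=U(B^1_\tau)$ for a given continuous $U:\R\to[0,1]$.
\end{itemize}

A {\it model of dimension $m$} for a problem is a system
\begin{equation}\label{FBSDE}
\begin{aligned}
\Xi_t&=\int_0^t b(r,\alpha_r,s,\Xi_r,u_r)\,dr+\int_0^t\sigma(r,\alpha_r,s,\Xi_r,u_r)\,dB_r,\\
Y_t&=g(\alpha_T,s,\Xi_T,u_T)+\int_t^T f(r,\alpha_r,s,\Xi_r,Y_r,Z_r,u_r)\,dr-\int_t^TZ_r\,dB_r,
\end{aligned}
\end{equation}
together with a function $\varphi(s,y)$. Here $Y$ is $\R^m$-valued, and $\Xi$ has any finite dimension. The parameter $s$ is a deterministic point of a compact metric space $S$. The auxiliary control $u$ is any progressively measurable process with values in a fixed measurable space. In particular, $u_T$ is a free terminal decision. All models are subject to the following conditions.

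\begin{assum}\label{assum}
(i) The coefficients may depend on $\omega$. The functions $b,\sigma,f$ are progressively measurable and $g$ is $\cF_T$-measurable, jointly with their other variables. All four are uniformly Lipschitz continuous in the state variables $(\Xi,y,z)$.

(ii) $b$ and $\sigma$ are bounded. Moreover $|g|\le\bar g$, and $|f|\le \bar f_t$ when $(y,z)=0$, where $\E[\bar g^2+(\int_0^T\bar f_t\,dt)^2]<\infty$.

(iii) There is a modulus $\rho$ such that replacing $s$ by $s'$ changes $b,\sigma,g$ by at most $\rho({\rm dist}(s,s'))$, and $f$ by at most $\rho({\rm dist}(s,s'))(1+|y|+|z|)$. The function $\varphi$ is continuous.
\end{assum}

The benchmark model of \cite{KMZ} is the case without $s$, $u$ and $\Xi$, and with $g$ independent of $\alpha$. We denote the solution of \eqref{FBSDE} by $Y^{s,\alpha,u}$ and set
\begin{equation}\label{Valpha}
V(\alpha):=\sup_{s,u}\varphi\big(s,Y_0^{s,\alpha,u}\big).
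\end{equation}

\begin{defn}
The error of a model is $\sup_{\alpha\in\cA}|V(\alpha)-J(\cL(X^\alpha))|$. The infimum of the errors of all models of dimension $m$ is denoted by $\cE_m(J;\cA)$. For the universal problem we write $\cE_m(J)$.
\end{defn}

The infimum runs over all parameter sets, all forward dimensions and all constants in Assumption \ref{assum}. Substituting $X^\alpha$ into a model for the universal problem shows that
\begin{equation}\label{transfer}
\cE_m(J;\cA)\le\cE_m(J).
\end{equation}
A model with error $\e$ gives $V_0$, up to $\e$, as the supremum of $\varphi(s,y)$ over $s$ and over the reachable set $\{Y_0^{s,\alpha,u}:\alpha,u\}\subset\R^m$.

\subsection{Functions of finitely many expectations}\label{sect-linear}

Take $f=0$, no $\Xi$, no $u$, and $g=a(s,X)$ with $a$ continuous. The resulting model reproduces
\begin{equation}\label{linear}
J(\mu)=\max_{s\in S}\varphi\big(s,\mu(a(s,\cdot))\big).
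\end{equation}
For example, let $E=[0,1]$ and $c>0$. The mean-variance criterion $\E[X]-c\,{\rm Var}(X)$ has this form with $m=2$ and no parameter. It also has this form with $m=1$, since it equals $\max_{s\in[0,1]}\E[X-c(X-s)^2]$.

\subsection{Piecewise affine distortions}\label{sect-affine}

Let $E=[0,1]$, $G(x):=\P(X>x)$ and $r\in(0,1)$. We recall two standard identities (cf.\ \cite{RU,PP}):
\begin{equation}\label{cvar}
\begin{aligned}
\int_0^1(G-r)^+dx&=\max_{s\in[0,1]}\big\{\E[X\wedge s]-rs\big\},\\
\int_0^1 (G\wedge r)\,dx&=\max_{0\le u_T\le1}\big\{\E[Xu_T]-(\E[u_T]-r)^+\big\}.
\end{aligned}
\end{equation}
The first holds because $G$ is nonincreasing. For the second, note that
\[
\E[Xu_T]=\int_0^1\E[u_T\1_{\{X>x\}}]\,dx\le\int_0^1 (G\wedge\E[u_T])\,dx\le \int_0^1 (G\wedge r)\,dx+(\E[u_T]-r)^+ .
\]
Equality holds for $u_T=\1_{\{X>x^*\}}+\theta\1_{\{X=x^*\}}$, with $x^*$ and $\theta\in[0,1]$ chosen so that $\E[u_T]=r$.

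Now let $w$ be continuous and piecewise affine, with $w(0)=0$ and at most $m-1$ concave kinks. Then
\[
w(q)=c_0q+\sum_{i=1}^{m-1}c_i\,(q\wedge r_i)+\sum_{i=1}^kc_i'\,(q-r_i')^+,\qquad c_i,c_i'\ge0\ \text{ for } i\ge1.
\]
By \eqref{cvar}, $J_w$ is reproduced exactly by the following model of dimension $m$. Take $f=0$, $S=[0,1]^k$, $u_T\in[0,1]^{m-1}$, and
\begin{equation}\label{affinemodel}
\begin{gathered}
g^0=c_0X+\sum_ic_iXu^i_T+\sum_ic_i'(X\wedge s_i-r_i's_i),\qquad g^i=u^i_T\quad(1\le i<m),\\
\varphi(y)=y_0-\sum_ic_i(y_i-r_i)^+ .
\end{gathered}
\end{equation}
Thus a convex kink costs a parameter, while a concave kink costs a component of $Y$. We shall see that the second cost cannot be avoided.

\section{Characterization of the Optimal Error}\label{sect-exact}

\begin{thm}\label{thm-exact}
For every criterion $J$ and every $m\ge1$, the optimal error of the models satisfying Assumption \ref{assum} in the universal problem is
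\[
\cE_m(J)=\tfrac12\Delta_m(J).
\]
The infimum is unchanged if only models of the form \eqref{linear} with finite $S$ are used. In particular, it depends neither on $d$ nor on $T$.
\end{thm}

The lower bound rests on the next lemma, which holds for any problem.

\begin{lem}\label{lem-mix}
Suppose that a problem has a model of dimension $m$ with error at most $\e$. Let $\alpha^1,\dots,\alpha^N\in\cA$ coincide on $[0,\delta_0]$ for some $\delta_0>0$, and put $\mu_i:=\cL(X^{\alpha^i})$. Then for every probability vector $\lambda$ there are $y_1,\dots,y_N\in\R^m$ such that, for every probability vector $\lambda'$,
\begin{equation}\label{flat}
\sum_i\lambda_i'y_i=\sum_i\lambda_iy_i\quad\Longrightarrow\quad
J\Big(\sum_i\lambda_i'\mu_i\Big)\ge J\Big(\sum_i\lambda_i\mu_i\Big)-2\e .
\end{equation}
\end{lem}

\begin{proof}
{\it Step 1.} We collect some consequences of the standard SDE and BSDE estimates (see \cite{Zhang}). The quantity $\E[\sup_t|Y_t|^2+\int_0^T|Z_t|^2dt]$ is bounded uniformly in $(s,\alpha,u)$. The maps $s\mapsto Y_0^{s,\alpha,u}$ have a common modulus of continuity. Since $Y_0-\E[Y_\delta]=\E\int_0^\delta f\,dt$, we have
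\begin{equation}\label{avg}
Y_0^{s,\alpha,u}-\E[Y_\delta^{s,\alpha,u}]\to0\quad\text{as }\delta\to0,\text{ uniformly in }(s,\alpha,u).
\end{equation}
Let $u'\otimes_\delta u$ be the control equal to $u'$ on $[0,\delta)$ and to $u$ on $[\delta,T]$. As $b$ and $\sigma$ are bounded, replacing $u$ by $u'\otimes_\delta u$ changes $\Xi_\delta$ by $O(\sqrt\delta)$ in $L^2$. By stability on $[\delta,T]$, the same is true of $Y_\delta$. Hence, for fixed $(s,\alpha,u)$,
\begin{equation}\label{restart}
Y_\delta^{s,\alpha,u'\otimes_\delta u}\to Y_0^{s,\alpha,u}\quad\text{in }L^2\text{ as }\delta\to0,\text{ uniformly in }u'.
\end{equation}
Finally, uniqueness gives the following {\it locality}. If two pairs $(\alpha,u)$ coincide on $[0,\delta)\times\Omega$ and on $[\delta,T]\times A$, where $A\in\cF_\delta$, then their values of $Y_\delta$ coincide on $A$.

Let $K_i(s)$ be the closed convex hull of $\{Y_0^{s,\alpha^i,u}:u\}$. It is compact. Define
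\[
F(\lambda):=\sup\Big\{\varphi(s,y):\ s\in S,\ y\in\sum_i\lambda_iK_i(s)\Big\}.
\]
For $0<\delta<\delta_0$ the $\sigma$-field $\cF_\delta$ is atomless. Choose a partition $A_1^\delta,\dots,A^\delta_N\in\cF_\delta$ with $\P(A_i^\delta)=\lambda_i$, and put $\alpha^\delta:=\sum_i\1_{A_i^\delta}\alpha^i\in\cA$. In the next two steps we show that $V(\alpha^\delta)\to F(\lambda)$.

\smallskip
{\it Step 2.} Fix $s$ and finite convex combinations $y_i=\sum_j\theta_{ij}Y_0^{s,\alpha^i,u^{ij}}$. Split $A_i^\delta$ into sets $A^\delta_{ij}\in\cF_\delta$ of probabilities $\lambda_i\theta_{ij}$. Let $u^\delta$ equal a fixed control before time $\delta$, and $u^{ij}$ on $[\delta,T]\times A^\delta_{ij}$. By \eqref{avg}, locality and \eqref{restart},
\[
Y_0^{s,\alpha^\delta,u^\delta}\to\sum_i\lambda_iy_i .
\]
Such limits are dense in $\sum_i\lambda_iK_i(s)$. Therefore $\liminf_{\delta\to0}V(\alpha^\delta)\ge F(\lambda)$.

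\smallskip
{\it Step 3.} Choose a sequence $\delta\to0$, and pairs $(s_\delta,u^\delta)$, along which $\varphi(s_\delta,Y_0^{s_\delta,\alpha^\delta,u^\delta})$ tends to $\limsup V(\alpha^\delta)$. Passing to a subsequence, we may assume that $s_\delta\to s$. Write $Y^\delta:=Y^{s,\alpha^\delta,u^\delta}$; we may also assume that $Y^\delta_0\to y$. By equicontinuity in $s$, the upper limit equals $\varphi(s,y)$. We claim that $y\in\sum_i\lambda_iK_i(s)$.

Fix $p\in\R^m$, an index $i$, and $\eta>0$. Let $h_i:=\max\{p\cdot y':y'\in K_i(s)\}$, and choose $u^*$ with $p\cdot Y_0^{s,\alpha^i,u^*}\ge h_i-\eta$. Let $\tilde u$ equal $u^*$ on $[\delta,T]\times(A_i^\delta)^c$, and $u^\delta$ elsewhere. Then \eqref{avg}, locality and \eqref{restart} give
\begin{align*}
h_i\ \ge\ p\cdot Y_0^{s,\alpha^i,\tilde u}
&=\E\big[\1_{A_i^\delta}\,p\cdot Y^\delta_\delta\big]+\E\big[\1_{(A_i^\delta)^c}\,p\cdot Y_\delta^{s,\alpha^i,u^\delta\otimes_\delta u^*}\big]+o(1)\\
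&\ge\E\big[\1_{A_i^\delta}\,p\cdot Y^\delta_\delta\big]+(1-\lambda_i)(h_i-\eta)+o(1).
\end{align*}
Since $\eta$ is arbitrary, $\limsup\E[\1_{A_i^\delta}\,p\cdot Y^\delta_\delta]\le\lambda_ih_i$. Summing over $i$ and using \eqref{avg}, we obtain $p\cdot y\le\sum_i\lambda_ih_i$. The right side is the support function of $\sum_i\lambda_iK_i(s)$ at $p$, so the claim follows. Together with Step 2, this shows that $V(\alpha^\delta)\to F(\lambda)$, and that the supremum defining $F(\lambda)$ is attained.

\smallskip
{\it Step 4.} For $\psi\in C(E)$, the Blumenthal zero-one law gives $\E[\psi(X^{\alpha^i})|\cF_\delta]\to\mu_i(\psi)$ in $L^1$. Hence $\cL(X^{\alpha^\delta})\to\sum_i\lambda_i\mu_i$, and so
\[
\Big|F(\lambda)-J\Big(\sum_i\lambda_i\mu_i\Big)\Big|\le\e\qquad\text{for every }\lambda .
\]
Given $\lambda$, choose $s$ and $y_i\in K_i(s)$ with $F(\lambda)=\varphi(s,\sum_i\lambda_iy_i)$. If $\sum_i\lambda_i'y_i=\sum_i\lambda_iy_i$, then $F(\lambda')\ge F(\lambda)$. This proves \eqref{flat}.
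\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-exact}]
Write $\Delta:=\Delta_m(J)$ and fix $\eta>0$.

We first prove the lower bound. Let $x_1,\dots,x_N$ be an $\eta$-net of $E$. Let $(\chi_i)$ be a continuous partition of unity subordinate to the open balls of radius $2\eta$ about these points. For $\nu\in\cP$ put $\tilde\nu:=\sum_i\nu(\chi_i)\delta_{x_i}$. Then $W_1(\nu,\tilde\nu)\le2\eta$, so
\begin{equation}\label{net}
|J(\nu)-J(\tilde\nu)|\le\rho_J(2\eta).
\end{equation}
Take a model with error $\e$ and a law $\mu$. Apply Lemma \ref{lem-mix} to the constant outcomes $x_i$, with $\lambda_i=\mu(\chi_i)$, and set $a:=\sum_i\chi_iy_i$. If $\nu(a)=\mu(a)$, then \eqref{flat} gives $J(\tilde\nu)\ge J(\tilde\mu)-2\e$. By \eqref{net}, $\Delta\le2\e+2\rho_J(2\eta)$. Letting $\eta\to0$ yields $\Delta\le 2\e$.

For the upper bound, choose for each $\mu$ a function $a_\mu$ for which the maximum in \eqref{width} is less than $\Delta+\eta$. The continuous function $\nu\mapsto|\nu(a_\mu)-\mu(a_\mu)|$ does not vanish on the compact set $\{\nu:J(\nu)\le J(\mu)-\Delta-\eta\}$. Since $J$ is bounded, for $L_\mu$ large enough we have
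\begin{equation}\label{psi}
\psi_\mu(\nu):=J(\mu)-L_\mu|\nu(a_\mu)-\mu(a_\mu)|\le J(\nu)+\Delta+\eta\qquad\text{for all }\nu\in\cP .
\end{equation}
Also $\psi_\mu>J-\eta$ in a neighborhood of $\mu$. By compactness of $\cP$, there is a finite set $S\subset\cP$ such that
\[
J-\eta\le\max_{\mu\in S}\psi_\mu\le J+\Delta+\eta .
\]
The function $\max_{\mu\in S}\psi_\mu-\Delta/2$ has the form \eqref{linear}, and it is within $\Delta/2+\eta$ of $J$.
\end{proof}

\begin{rem}\label{rem-exact}
(i) By Theorem \ref{thm-exact}, $\cE_m(J)=0$ if and only if, for every $\mu$ and every $c<J(\mu)$, some set $\{\nu:\nu(a)=\mu(a)\}$ with $a\in C(E;\R^m)$ misses $\{J\le c\}$. By the Hahn--Banach theorem, quasiconvex criteria have this property with $m=1$.

(ii) If $E$ has an $\eta$-net with $m$ points, we may take $a=(\chi_1,\dots,\chi_m)$. Then \eqref{net} gives $\Delta_m(J)\le2\rho_J(2\eta)$. In particular, $\cE_m(J)\to0$ as $m\to\infty$.
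\end{rem}

\section{The Change of Measure Approach}\label{sect-measure}

Theorem \ref{thm-exact} leaves two possibilities open. A model might do better by exploiting the structure of one particular problem. It might also do better with a quadratic generator, for which \eqref{avg} need not hold uniformly. We treat both with one lemma.

\begin{defn}\label{defn-cube}
An $n$-cube is an affine map $v\mapsto\mu_v$ from $[-1,1]^n$ into $\cP$. For $\gamma>0$, we say that $J$ is $\gamma$-concave at its center if, for some $p\in\R^n$,
\begin{equation}\label{concave}
J(\mu_v)\le J(\mu_0)+p\cdot v-\gamma\,\frac{|v|^2}{n},\qquad v\in[-1,1]^n .
\end{equation}
\end{defn}

\subsection{Drifts in an adapted kernel}

Let $\cB$ be the set of bounded progressively measurable $\R^d$-valued processes $\beta$ whose density process $\exp(\int\beta\cdot dB-\frac12\int|\beta|^2dt)$ is bounded above and away from zero. We write $\P^\beta$ for the corresponding measure, $\E^\beta$ and $\cL^\beta$ for expectations and laws under it, and $B^\beta:=B-\int\beta\,dt$. For a progressively measurable matrix valued process $H$ with $d$ columns, let
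\[
\cB(H):=\big\{\beta\in\cB:\ H_t\beta_t=0\text{ for all }t,\ \text{ and }\beta_t=0\text{ for }t>T/2\big\}.
\]
If $\beta\in\cB(H)$, then $\int H\,dB=\int H\,dB^\beta$. In particular, a bounded random vector whose martingale integrand consists of rows of $H$ has the same mean under $\P$ and under $\P^\beta$.

\begin{lem}\label{lem-drift}
Let $1\le k<n\le d$ and $\theta:=1-k/n$. There exist a constant $c_{n,k}>0$ and an $\cF_{T/2}$-measurable random vector $\xi\in[-1,1]^n$, with $\E[\xi]=0$, such that for every progressively measurable $\R^{k\times d}$-valued process $H$:

(i) $\sup_{\beta\in\cB(H)}|\E^\beta[\xi]|^2\ge\theta^3n/128$;

(ii) there are $\beta^+,\beta^-\in\cB(H)$ with $\E^{\beta^-}[\xi]=-\E^{\beta^+}[\xi]$ and $|\E^{\beta^+}[\xi]|\ge c_{n,k}$.
\end{lem}

\begin{proof}
By Brownian scaling we may assume that $T=2$. We identify $\R^n$ with $\R^n\times\{0\}\subset\R^d$. Let $R:=(8/\theta)^{1/2}$. For $i\le n$, let $\tau_i$ be the exit time of $B^i$ from $(-R,R)$, and set
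\[
M^i_t:=B^i_{t\wedge\tau_i},\qquad \xi:=M_1/R .
\]
Given $H$, let $P_t$ be the orthogonal projection onto
\[
\{z\in\R^n:\ H_tz=0,\ \text{ and } z_i=0\text{ whenever }\tau_i\le t\}.
\]
This process is progressively measurable. At most $|M_t|^2/R^2$ coordinates have been stopped by time $t$, so
\begin{equation}\label{trace}
\tr P_t\ge\theta n-|M_t|^2/R^2 .
\end{equation}
Put $N_t:=\int_0^tP_r\,dB_r$ and $A_t:=\int_0^tP_r\,dr$. Note that $0\le A_t\le I$ for $t\le1$.

\smallskip
(i) For $\ell\in\R^n$ consider the bounded drift $P_t\ell\,\1_{\{t\le1\}}$. Its density process on $[0,1]$ is
\[
D_t^\ell=\exp\big(\ell\cdot N_t-\tfrac12\,\ell\cdot A_t\ell\big).
\]
Denote the corresponding expectation by $\E^\ell$. The drift vanishes in the stopped coordinates. So under the new measure, $M_t-A_t\ell$ is a martingale on $[0,1]$ with second moment at most $n$. It follows that
\begin{equation}\label{moments}
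\E^\ell[|M_t|^2]\le2n+2|\ell|^2\quad(t\le1),\qquad
R\,\ell\cdot\E^\ell[\xi]=\int_0^1\E\big[D_t^\ell\ \ell\cdot P_t\ell\big]\,dt .
\end{equation}

Let $\Gamma$ be the standard Gaussian measure on $\R^n$. For fixed $(t,\omega)$, the measure $D_t^\ell\,\Gamma(d\ell)$ is a multiple of a Gaussian measure with covariance $(I+A_t)^{-1}\ge\frac12I$. Therefore
\[
\int \ell\cdot P_t\ell\ D_t^\ell\,\Gamma(d\ell)\ge\frac12\,\tr P_t\int D_t^\ell\,\Gamma(d\ell).
\]
We combine this with \eqref{trace}, \eqref{moments} and Fubini's theorem:
\[
R\int\ell\cdot\E^\ell[\xi]\,\Gamma(d\ell)\ge\frac12\int_0^1\!\!\int\E^\ell[\tr P_t]\,\Gamma(d\ell)\,dt
\ge\frac12\Big(\theta n-\frac{4n}{R^2}\Big)=\frac{\theta n}4 .
\]
Since $\int|\ell|\,\Gamma(d\ell)\le\sqrt n$, we obtain
\[
\sup_\ell|\E^\ell[\xi]|^2\ge\frac{\theta^2n}{16R^2}=\frac{\theta^3n}{128}.
\]
Finally, switch the drift off when $D^\ell$ leaves $(1/K,K)$. The resulting drift belongs to $\cB(H)$, and its density converges to $D_1^\ell$ in $L^1$ as $K\to\infty$. As $\xi$ is bounded, (i) follows.

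\smallskip
(ii) Let $\tau:=1\wedge\inf\{t:|N_t|\vee|M_t|\ge\frac12\}$. Then
\[
\P(\tau<1)\le4\,\E[|N_\tau|^2+|M_\tau|^2]\le8n\,\E[\tau],\qquad \P(\tau=1)\le\E[\tau].
\]
Hence $\E[\tau]\ge1/(8n+1)$. No coordinate is stopped before $\tau$, so $\tr P_t\ge1$ for $t<\tau$.

Let ${\bf e}_i$ be the $i$-th unit vector, $i\le n$. The martingales $1\pm N^i_{t\wedge\tau}$ take values in $[\frac12,\frac32]$. They are the density processes of the drifts
\[
\beta_t^\pm:=\pm\frac{P_t{\bf e}_i}{1\pm N^i_t}\,\1_{\{t<\tau\}}\in\cB(H).
\]
For these drifts,
\[
\E^{\beta^\pm}[\xi]=\pm\E[\xi N^i_\tau]=\pm\frac1R\,\E\int_0^\tau P_t{\bf e}_i\,dt .
\]
The matrix $\E\int_0^\tau P_t\,dt$ has trace at least $\E[\tau]$. Choosing $i$ with the largest diagonal entry proves (ii) with $c_{n,k}=1/(nR(8n+1))$.
\end{proof}

\subsection{Models designed for a given problem}

We call an $n$-cube {\it attainable} in a problem if the following holds. For every $\eta>0$ there are controls $\alpha^j\in\cA$, indexed by the vertices $j\in\{-1,1\}^n$, which coincide on some interval $[0,\delta]$ with $\delta>0$ and satisfy $W_1(\cL(X^{\alpha^j}),\mu_j)\le\eta$.

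A model for a given problem may use any feature of the control, and not only its outcome. Lemma \ref{lem-mix} then produces $2^n$ vectors $y_j$ that need not depend affinely on $j$. Lemma \ref{lem-drift} allows us to handle them.

\begin{thm}\label{thm-given}
Let $n>m+1$, and suppose that $J$ is $\gamma$-concave at the center of an $n$-cube that is attainable in the problem $\cA$. Then, for any $d\ge1$, the models satisfying Assumption \ref{assum} obey
\[
\cE_m(J;\cA)\ge\frac{\gamma}{256}\Big(1-\frac{m+1}n\Big)^3 .
\]
\end{thm}

\begin{proof}
Take a model with error $\e$. Fix $\eta>0$ and the corresponding controls $\alpha^j$. On an auxiliary $n$-dimensional Wiener space, let $\xi$ be given by Lemma \ref{lem-drift} with $k=m+1$. Define
\[
\pi_j:=\prod_{i=1}^n\frac{1+j_i\xi_i}2,\qquad\text{so that}\qquad\pi_j\ge0,\quad\sum_j\pi_j=1,\quad\sum_j\pi_j\,j=\xi .
\]
Apply Lemma \ref{lem-mix} with $\lambda_j:=\E[\pi_j]$ to obtain vectors $y_j\in\R^m$. Let $H$ be the martingale integrand of the bounded $\R^{m+1}$-valued random vector $(\sum_j\pi_jy_j,\ p\cdot\xi)$, where $p$ is as in \eqref{concave}.

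For $\beta\in\cB(H)$ put $\lambda_j':=\E^\beta[\pi_j]$ and $v:=\E^\beta[\xi]$. By the choice of $H$,
\[
\sum_j\lambda_j'y_j=\sum_j\lambda_jy_j,\qquad p\cdot v=0 .
\]
Since the cube is affine, $\sum_j\lambda_j\mu_j=\mu_0$ and $\sum_j\lambda_j'\mu_j=\mu_v$. Replacing each $\mu_j$ by $\cL(X^{\alpha^j})$ moves these mixtures by at most $\eta$ in $W_1$. Thus \eqref{concave} and \eqref{flat} give
\[
\gamma\,\frac{|v|^2}n\le J(\mu_0)-J(\mu_v)\le2\e+2\rho_J(\eta).
\]
Take the supremum over $\beta$, apply Lemma \ref{lem-drift}(i), and let $\eta\to0$.
\end{proof}

\subsection{Arbitrary generators}

We now drop Assumption \ref{assum}. A {\it scheme of dimension $m$} is an equation
\begin{equation}\label{scheme}
Y_t=g(s,Y_\cdot,u_\cdot,X)+\int_t^Tf(r,s,Y_\cdot,u_\cdot,Z_r)\,dr-\int_t^TZ_r\,dB^\beta_r
\end{equation}
for an $\R^m$-valued process $Y$, together with a function $\varphi(s,y)$. The parameter $s$ ranges over any set. The functions $f,g,\varphi$ are arbitrary but nonrandom, and $f$ and $g$ may depend on the paths of $Y$ and $u$.

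Given $\beta\in\cB$ and an $\cF_T$-measurable outcome $X$, a {\it solution} consists of a parameter $s$ and progressively measurable processes $u,Y,Z$. We require that $\E^\beta\int_0^T|Z_t|^2dt<\infty$ and that, almost surely, the time integral exists and \eqref{scheme} holds for all $t$. Uniqueness is not assumed.

Let $V^\beta(X)$ be the supremum of $\varphi(s,Y_0)$ over all solutions, with $\sup\emptyset=-\infty$. The error of the scheme is
\[
\sup_{\beta\in\cB,\ X}\big|V^\beta(X)-J(\cL^\beta(X))\big| .
\]
In other words, the scheme must evaluate every outcome in weak formulation. We denote the infimum of the errors by $\hat\cE_m(J)$. It may depend on $d$.

The martingale representation theorem holds for $B^\beta$ under $\P^\beta$. Hence the models \eqref{linear} and \eqref{affinemodel} are also schemes, with the same errors. By Theorem \ref{thm-exact},
\begin{equation}\label{compare}
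\hat\cE_m(J)\le\cE_m(J).
\end{equation}

\begin{thm}\label{thm-scheme}
(i) Let $m+1<n\le d$. If $J$ is $\gamma$-concave at the center of an $n$-cube, then
\[
\hat\cE_m(J)\ge\frac{\gamma}{256}\Big(1-\frac{m+1}n\Big)^3 .
\]

(ii) Let $d\ge m+1$. Then $\hat\cE_m(J)>0$ if there is an $(m+1)$-cube such that
\begin{equation}\label{strict}
J(\mu_v)\wedge J(\mu_{-v})<J(\mu_0)\qquad\text{for all }v\ne0 .
\end{equation}
\end{thm}

\begin{proof}
Take $\xi$ from Lemma \ref{lem-drift}, with $k=m+1$ in case (i), and with $k=m$, $n=m+1$ in case (ii). Using the independent variable $B^1_T-B^1_{T/2}$, construct an outcome $X$ whose conditional law given $\cF_{T/2}$ is $\mu_\xi$. If $\beta\in\cB$ vanishes after $T/2$, its density is $\cF_{T/2}$-measurable. Hence
\[
\cL^\beta(X)=\mu_v,\qquad\text{where } v=\E^\beta[\xi].
\]

Take a scheme with error less than $\e$. For $\beta=0$ it has a solution $(s,u,Y,Z)$ with $\varphi(s,Y_0)\ge J(\mu_0)-\e$. For $\beta\in\cB(Z)$ we have $\int Z\,dB=\int Z\,dB^\beta$, and the density of $\P^\beta$ is bounded. So the same quadruple is a solution under $\P^\beta$, which gives $\varphi(s,Y_0)\le J(\cL^\beta(X))+\e$. Therefore
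\begin{equation}\label{drop}
J(\mu_0)-J\big(\mu_{\E^\beta[\xi]}\big)\le2\e\qquad\text{for all }\beta\in\cB(Z).
\end{equation}

In case (i), let $H$ consist of the rows of $Z$ and of the martingale integrand of $p\cdot\xi$. For $\beta\in\cB(H)$ we have $p\cdot\E^\beta[\xi]=0$. By \eqref{concave} and \eqref{drop}, $\gamma|\E^\beta[\xi]|^2/n\le2\e$, and Lemma \ref{lem-drift}(i) gives the bound.

In case (ii), apply Lemma \ref{lem-drift}(ii) with $H=Z$. By \eqref{drop},
\[
2\e\ge\min\big\{J(\mu_0)-J(\mu_v)\wedge J(\mu_{-v}):\ v\in[-1,1]^n,\ |v|\ge c_{n,k}\big\}.
\]
The right side does not depend on the scheme, and it is positive by \eqref{strict} and compactness.
\end{proof}

\begin{rem}\label{rem-d}
A condition on $d$ is needed: if $m>d$, then $\hat\cE_m(J)=0$ for every $J$. Indeed, by Remark \ref{rem-exact}(ii) and \eqref{psi}, it suffices to reproduce $-|\E^\beta[a(X)]|$ for a continuous $a$ with any number of components. Take $f=0$ and $Y=(Y^0,Y')$, where $Y'$ is $\R^d$-valued with a free terminal value, and
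\[
Y^0_T=-\Big|a(X)-\sum_i\bar u_{t_i}\,(Y'_{t_{i+1}}-Y'_{t_i})\Big| .
\]
Here $\bar u$ is a truncation of a matrix valued control. The truncation level and the partition $(t_i)$ are part of the parameter. Jensen's inequality gives $Y_0^0\le-|\E^\beta[a(X)]|$. Equality is approached by taking $Y'=B^\beta$ and approximating the martingale integrand of $a(X)$ by bounded simple processes.
\end{rem}

\begin{eg}
Consider the mean field criterion $J(\mu)=-W_1(\mu,{\rm Leb})$ on $E=[0,1]^k$. Remark \ref{rem-exact}(ii) gives $\cE_m(J)\le Cm^{-1/k}$.

Conversely, let $l$ be the least integer with $n:=l^k\ge2m+2$, and divide $E$ into $n$ equal cells. Fix a nonzero Lipschitz function $\chi:E\to[-1,1]$ that has integral zero and vanishes on $\partial E$. Let $\chi_i$ be its rescaled copy on the $i$-th cell, and let $\mu_v$ have density $1+\sum_iv_i\chi_i$. The test function $\sum_iv_i\chi_i$ has Lipschitz constant at most $Cl$. Hence $W_1(\mu_v,{\rm Leb})\ge c\,l^{-1}|v|^2/n$.

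Every cube is attainable in the universal problem. By Theorem \ref{thm-given}, $\cE_m(J)$ has exact order $m^{-1/k}$. By Theorem \ref{thm-scheme}, so does $\hat\cE_m(J)$ when $d\ge n$.
\end{eg}

\section{The Probability Distortion Problem}\label{sect-dist}

In this section $E=[0,1]$, and $J_w$ is defined by \eqref{Jw}. The distortion function $w:[0,1]\to[0,1]$ is continuous and nondecreasing, with $w(0)=0$ and $w(1)=1$.

We shall use the following cubes. Let $[q_i-h_i,q_i+h_i]$, $1\le i\le n$, be nonoverlapping subintervals of $[0,1]$, labelled so that $q_1>\dots>q_n$. Let $\mu_v$ be the law on $\{0,\frac1n,\dots,1\}$ whose tail function equals $q_i+h_iv_i$ on $[\frac{i-1}n,\frac in)$. This is an $n$-cube, and
\begin{equation}\label{wcube}
J_w(\mu_v)=\frac1n\sum_{i=1}^nw(q_i+h_iv_i).
\end{equation}

\subsection{General distortion functions}

The {\it gap} of a closed interval $I\subset[0,1]$ is the maximum over $I$ of $w$ minus its chord on $I$. Let $\kappa_n(w)$ be the supremum, over all families of $n$ nonoverlapping intervals, of the smallest of their gaps.

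\begin{thm}\label{thm-w}
For every distortion function $w$ and every $m\ge1$,
\begin{equation}\label{kappa}
\tfrac18\,\kappa_{2m}(w)\le\cE_m(J_w)\le\tfrac12\,\kappa_m(w).
\end{equation}
Moreover, $\cE_m(J_w)=0$ if and only if $[0,1]$ can be divided into at most $m$ intervals on each of which $w$ is convex. If $d\ge m+1$, the same condition is equivalent to $\hat\cE_m(J_w)=0$.
\end{thm}

\begin{proof}
{\it Step 1. The lower bound in \eqref{kappa}.} Take $n=2m$ nonoverlapping intervals with gaps at least $\delta>0$. In the $i$-th interval, let $q_i$ maximize $w$ minus its chord, and let $h_i$ be the distance from $q_i$ to the nearer endpoint. Then $2w(q_i)-w(q_i+h_it)-w(q_i-h_it)$ is nonnegative for $|t|\le1$, and is at least $\delta$ for $|t|=1$.

For any $a\in C(E;\R^m)$, the set $\{v:\mu_v(a)=\mu_0(a)\}$ is the intersection of $[-1,1]^n$ with a linear subspace of dimension at least $m$. An extreme point $v$ of this set has at least $m$ coordinates equal to $\pm1$, and $-v$ also belongs to the set. By \eqref{wcube},
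\[
2J_w(\mu_0)-J_w(\mu_v)-J_w(\mu_{-v})\ge\delta/2 .
\]
Hence $\Delta_m(J_w)\ge\delta/4$, and Theorem \ref{thm-exact} gives the bound.

\smallskip
{\it Step 2. The upper bound in \eqref{kappa}.} Let $\delta>\kappa_m(w)$ and $t_0:=0$. As long as $t_{i-1}<1$, let $t_i$ be the largest $t\le1$ such that all subintervals of $[t_{i-1},t]$ have gap at most $\delta$. If $t_i<1$, then by continuity some subinterval of $[t_{i-1},t_i]$ has gap $\delta$. Since $\delta>\kappa_m(w)$, we must have $t_i=1$ for some $i\le m$.

On each $[t_{i-1},t_i]$, the convex envelope of $w$ lies between $w-\delta$ and $w$, and it agrees with $w$ at the endpoints. Fix $\eta>0$ and interpolate these envelopes on a fine grid that contains the points $t_i$. This gives a piecewise affine function $\bar w$ with at most $m-1$ concave kinks, such that $-\eta\le w-\bar w\le\delta$. By \S\ref{sect-affine}, $J_{\bar w}+\delta/2$ is reproduced by a model of dimension $m$. Its error for $J_w$ is at most $\delta/2+\eta$. This proves \eqref{kappa}.

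If $w$ has at most $m$ convex pieces, then every interval with positive gap contains one of the division points in its interior. There are at most $m-1$ such points, so $\kappa_m(w)=0$. By \eqref{kappa} and \eqref{compare}, both errors vanish.

\smallskip
{\it Step 3. The converse.} Suppose that $w$ cannot be divided into at most $m$ convex pieces. It suffices to find an $(m+1)$-cube satisfying \eqref{strict}. Indeed, Theorem \ref{thm-scheme}(ii) then gives $\hat\cE_m(J_w)>0$ for $d\ge m+1$. By \eqref{compare} we also get $\cE_m(J_w)>0$, and this quantity does not depend on $d$.

Call $q\in(0,1)$ singular if $w$ is convex in no neighborhood of $q$. A continuous function that is locally convex on an open interval is convex on its closure. So there are at least $m$ singular points.

Assume first that there are at least $m+1$. Then there are $m+1$ disjoint intervals with positive gap. On each of them, maximize $w(q)-{\rm chord}(q)+\eta q^2$. For small $\eta>0$ the maximum is attained at an interior point $q_i$, and so
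\[
w(q_i+x)+w(q_i-x)\le2w(q_i)-2\eta x^2\qquad\text{for small }|x|.
\]
For small $h_i$, the cube \eqref{wcube} satisfies \eqref{strict}.

Assume next that there are exactly $m$ singular points $q_1,\dots,q_m$. Then $w$ is convex on each of the $m+1$ intervals that they determine, and $w'(q_i+)<w'(q_i-)\le\infty$. Hence there are numbers $p_i$ and $c>0$ such that
\[
w(q_i+x)\le w(q_i)+p_ix-c|x|\qquad\text{for small }|x|.
\]
Since $w$ is not constant, there is also a nonsingular point $q_0\in(0,1)$ at which $w$ has a derivative $p_0>0$. For $x=(x_0,\dots,x_m)$ we obtain
\[
\min_\pm\sum_{i=0}^m\big[w(q_i\pm x_i)-w(q_i)\big]\le-\Big|\sum_{i=0}^mp_ix_i\Big|-c\sum_{i=1}^m|x_i|+o(|x|).
\]
As $p_0\neq0$, the first two terms on the right add up to minus a norm of $x$. So the right side is negative for small $x\ne0$. After relabelling the points, and for small $h_i$, the cube \eqref{wcube} again satisfies \eqref{strict}.
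\end{proof}

\subsection{The sharp rate and the stopping problem}

We now assume that $w\in C^2(0,1)$, that $w''(q)<0$ for some $q$, and that
\begin{equation}\label{wreg}
|w''(q)|\le C_0\,\big(q(1-q)\big)^{\vartheta-2},\qquad 0<q<1,
\end{equation}
for some $\vartheta\in(0,1]$. The Tversky--Kahneman function $w(q)=q^\vartheta/(q^\vartheta+(1-q)^\vartheta)^{1/\vartheta}$ satisfies these conditions whenever $\vartheta<1$ and $w$ is increasing, for example when $\vartheta=0.61$. Indeed, it is a smooth function of $(q^\vartheta,(1-q)^\vartheta)$, and $w'(0+)=\infty$.

For the stopping problem we use the embedding of Bass \cite{Bass}, in the following form (see also \cite{AS}).

\medskip
\noindent{\it Let $\psi:\R\to\R$ be strictly increasing and $L$-Lipschitz. Suppose that $\E[\psi(N)]=0$, where $N$ is standard normal. Then there is a stopping time $\tau\le L^2$ of the filtration of $B^1$ such that $B^1_\tau$ has the law of $\psi(N)$.}

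\begin{thm}\label{thm-rate}
Let $w$ be as above. Let $U:\R\to[0,1]$ be continuous, and $C^1$ near $0$ with $U'(0)>0$. Let $\cA$ be the corresponding stopping problem. There are constants $c,C>0$, depending only on $w$, $U$ and $T$, such that for all $m\ge1$:

(i) $c\,m^{-2}\le\cE_m(J_w;\cA)\le\cE_m(J_w)\le C\,m^{-2}$, for every $d\ge1$;

(ii) $c\,m^{-2}\le\hat\cE_m(J_w)\le C\,m^{-2}$, whenever $d\ge2m+2$.

\noindent The upper bounds are achieved by a model \eqref{affinemodel} with at most $m-1$ real parameters.
\end{thm}

\begin{proof}
{\it Step 1. The upper bounds.} Let $\phi$ be the square root of the right side of \eqref{wreg}. It is integrable, decreasing on $(0,\frac12]$ and increasing on $[\frac12,1)$. For $l<q<r$ we therefore have $\min(q-l,r-q)\,\phi(q)\le\int_l^r\phi$. So on $[l,r]$,
\[
|w-{\rm chord}|\le\int_l^r\min(q-l,r-q)\,|w''(q)|\,dq\le\Big(\int_l^r\phi\Big)^2 .
\]
Divide $[0,1]$ into $m$ intervals on which $\phi$ has equal integrals, and let $\bar w$ be the piecewise affine interpolation of $w$. It has at most $m-1$ kinks, and $|w-\bar w|\le m^{-2}(\int_0^1\phi)^2$. All the upper bounds now follow from \S\ref{sect-affine}, \eqref{transfer} and \eqref{compare}.

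\smallskip
{\it Step 2. The lower bound in (ii).} Fix a compact interval $I_0\subset(0,1)$ of positive length on which $w''\le-c_1<0$, and let $n:=2m+2$. Divide $I_0$ into $n$ intervals of equal length $2h$. By Taylor's formula, the cube \eqref{wcube} satisfies \eqref{concave} with $\gamma=c_1h^2/2=c_1|I_0|^2/(8n^2)$. Theorem \ref{thm-scheme}(i) gives $\hat\cE_m(J_w)\ge\gamma/2048$.

\smallskip
{\it Step 3. The lower bound in (i).} Choose $r>0$ such that $4r^2\le T$ and such that $U$ is $C^1$ on $[-r,r]$ with $U'\ge c_2>0$. Let $G_0(x):=(r-x)/(2r)$ be the tail function of the uniform law on $[-r,r]$. Divide $I:=G_0^{-1}(I_0)$ into $n=2m+2$ cells $[x_i,x_i+h]$, where now $h:=|I|/n$. Set
\[
\chi_i(x):=\frac{h}{8\pi r}\,\sin\frac{2\pi(x-x_i)}h\ \1_{[x_i,x_i+h]}(x),\qquad G_v:=G_0+\sum_{i=1}^nv_i\chi_i .
\]
For $v\in[-1,1]^n$, $G_v$ is the tail function of a law on $[-r,r]$ whose density lies between $\frac1{4r}$ and $\frac3{4r}$. This law has mean zero, because $\int\chi_i\,dx=0$. Let $\mu_v$ be its image under $U$. Then $(\mu_v)$ is an $n$-cube, and
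\[
J_w(\mu_v)=U(-r)+\int_{-r}^rw(G_v(x))\,U'(x)\,dx .
\]
The function $G_v$ is decreasing and agrees with $G_0$ outside the interior of $I$. So it maps $I$ onto $I_0$. Taylor's formula now gives, for a suitable $p\in\R^n$,
\[
J_w(\mu_v)\le J_w(\mu_0)+p\cdot v-\frac{c_1c_2}2\sum_iv_i^2\int\chi_i^2\,dx,
\qquad\int\chi_i^2\,dx=\frac{h^3}{128\pi^2r^2}.
\]
Thus \eqref{concave} holds with $\gamma=c_3n^{-2}$, where $c_3>0$ does not depend on $n$.

It remains to check that the cube is attainable. The quantile function of the law with tail $G_v$ is strictly increasing and $4r$-Lipschitz. Its composition with the normal distribution function is therefore $2r$-Lipschitz. For each vertex $j$, the embedding theorem gives a stopping time $\tau_j\le4r^2\le T$ with $\cL(U(B^1_{\tau_j}))=\mu_j$. The controls associated with the stopping times $\tau_j\vee\delta$ coincide on $[0,\delta]$. Their outcomes converge to $U(B^1_{\tau_j})$ as $\delta\to0$. So the cube is attainable, and Theorem \ref{thm-given} gives $\cE_m(J_w;\cA)\ge c_3n^{-2}/2048$.
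\end{proof}

\begin{rem}
(i) Steps 2 and 3 use only that $w''\le-c_1<0$ on one interval. For such $w$, and for $U$ as in Theorem \ref{thm-rate}, no finite dimensional system satisfying Assumption \ref{assum} reproduces the payoffs of all stopping times. This does not conflict with \cite{XZ}, where the value is found by a static quantile method.

(ii) We have an exact formula only for $\cE_m(J)$. For $\cE_m(J;\cA)$ and $\hat\cE_m(J)$ we have bounds, which match in order in the examples above. We have also not treated well posed quadratic generators without path dependence when $d\le m$. That case is covered neither by Theorem \ref{thm-scheme} nor by Remark \ref{rem-d}.
\end{rem}

\end{document}
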